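# The Limits of Localization: Exact Rates for Randomly Localized Conformal Prediction with Learned Scores and Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly localized conformal prediction (RLCP) calibrates a score near a random centre and keeps finite-sample validity. Conrad, Isaev, Belomestny, Moulines and Samsonov bounded the conditional-coverage and length errors of the realized set. We determine, up to constants and for all training and calibration sizes $m$ and $n$, how small these errors can be made by any choice of score and kernel. With a fixed score, a kernel chosen in advance exploits no smoothness beyond Lipschitz. Even a kernel built from the true distribution cannot beat $n^{-1/3}$ when the oracle threshold is Lipschitz and nonconstant. With a learned score, the answer depends on the benchmark. For a score oracle, localization multiplies the training error by an explicit power of $m/n$, and this power is optimal. For the equal-tailed interval, the training error survives even an infinite calibration sample. The lower bounds require no regularity of the kernel or of the learned score. In mean square, they extend to every rule that selects one threshold per centre and keeps the validity guarantee of RLCP.

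**MSC2020 subject classifications:** Primary 62G15; secondary 62C20, 62G08.

## 1 Introduction

Conformal prediction guarantees coverage on average over the covariates, and no informative distribution-free method guarantees it at every covariate value [2, 13, 22]. RLCP [9] offers an intermediate guarantee. It draws a centre near the test point, weights the calibration data relative to that centre, and is valid conditionally on the centre.

Conrad et al. [6] compare the realized RLCP set with a conditional oracle. Consider dimension $d$, bandwidth $h$ and calibration size $n$. For a fixed score with Hölder exponent $\beta\le1$, their coverage and length bounds have leading order $h^\beta+(nh^d)^{-1/2}$. For a learned score with a pivotal target, the score-estimation error takes the place of $h^\beta$. They observe that localization contributes little to the second bound, and suggest that it becomes useful again when the score is poorly trained.

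We ask how far these bounds can be improved. RLCP remains valid for any score and any Markov kernel fitted on a training fold. The kernel could be anisotropic, come from a random forest, or follow the estimated level sets of the oracle threshold. A lower bound must allow for all such choices.

For smoothness $\beta>0$ and training size $m\ge1$, put
$$
r_m=m^{-\beta/(2\beta+d)},\qquad \beta_1=\beta\wedge1,\qquad \gamma=\frac{\beta_1}{2\beta_1+d},\qquad m^\dagger=m^{1+(\beta-1)_+/(2\beta+d)} .
$$
We prove that the sum of the realized coverage and length errors has the following minimax rates.

| Learned from the training fold | Benchmark | Exact rate |
|---|---|---|
| nothing | score oracle | $n^{-\gamma}$ |
| kernel | score oracle | $n^{-1/3}+r_m(1\wedge m^\dagger/n)^\gamma$ |
| score and kernel | score oracle | $n^{-1/2}+r_m(1\wedge m/n)^\gamma$ |
| score and kernel | equal-tailed interval | $n^{-1/2}+r_m$ |

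There are three main conclusions.

First, localization saturates. When $m=n$, the nonparametric rate $r_n$ is attainable with a predetermined kernel exactly when $\beta\le1$, and with a learned kernel exactly when $\beta\le d$. With a learned score it is always attainable. In particular, the restriction $\beta\le1$ in [6] cannot be removed.

Second, for the score oracle, the two analyses of [6] combine as a product. When $\beta>1$ and $1\ll m\ll n$, the third row improves on both of their rates.

Third, this gain is impossible for the equal-tailed interval, which is the benchmark in both learned-score examples of [6]. For that benchmark their additive bound, at constant bandwidth, is optimal up to a logarithmic factor.

## 2 Related Work

RLCP is an instance of weighted conformal prediction [19]. Hore and Barber [9] define it for general kernels, which include the partition methods of [13, 22]. Partitions learned from data are studied in [11, 12]. Min et al. [14] obtain the upper bound $h+(nh^d)^{-1/2}$ for coverage averaged over the calibration sample and the centre. Like [6], we study the realized set.

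The closest lower bounds are those of Isaev et al. [10] and Ohn [15]. Isaev et al. fix a score and a covariate shift on a finite design. They show that calibration costs $\{(1+\chi^2)/n\}^{1/2}$, where $\chi^2$ is the divergence of the shift; see also [1]. In our problem the learner chooses the score and, through the kernel, the shifts themselves. The task is to show that every such choice incurs either this variance or a comparable bias.

Ohn proves that the regression rate of Stone [18] is minimax for conditional coverage, among procedures of roughly correct volume. He also shows that a single threshold can miss this rate for highest-density sets built on a local polynomial density estimate. A bound over all procedures has the order $r_{m+n}$ of the pooled sample. Each row of our table can exceed this by a power of $n$, and holds for every learning algorithm. We know of no earlier lower bound over arbitrary localization kernels, or of earlier exact rates for RLCP in both sample sizes.

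The upper bounds use familiar ingredients. These are scores centred at an estimated quantile [16, 17], local polynomial quantile estimation [4], and a nesting argument also used in [10, Proposition 3]. The gain from smoothing the residual of a pilot fit is known in transfer learning [7]. The lower bounds use standard bump constructions [20] and a change of measure in the style of Brown and Low [3]. The new steps are Proposition 9, Lemma 11 and Lemma 13.

## 3 Arbitrary Kernels with a Fixed Score

### 3.1 Setting and notation

**Data and conditional laws.** Let $\mathcal X=[0,1]^d$, with maximum norm $\|\cdot\|$, and let $\mathcal Y=[0,1]$. Fix $\alpha\in(0,1)$, $B\ge2$ and $L>0$. The training sample $\mathcal D^{\rm tr}$ of size $m\ge1$, the calibration sample $(X_i,Y_i)_{i\le n}$ and the test pair are independent draws from $P$. We write $|D|$ for the Lebesgue measure of a set $D$.

**P1.** The design density and the conditional densities $p(y\mid x)$ take values in $[1/B,B]$.

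For a measurable score $T:\mathcal X\times\mathcal Y\to\mathbb R$ and $t\in[-\infty,\infty]$, put $\mathcal C^T(x,t)=\{y:T(x,y)\le t\}$. We fix a base score $S$, measured in units of length.

**A1.** $S$ takes values in $[0,1]$, and $|\mathcal C^S(x,t)|=t$ for all $x\in\mathcal X$ and $t\in[0,1]$.

Examples are $S=y$ and $S=|2y-1|$. Assumptions P1 and A1 are in force throughout.

Let $q(x)$ be the conditional $(1-\alpha)$-quantile of $S(X,Y)$. The *score oracle* is $\mathcal C^\star(x)=\mathcal C^S(x,q(x))$, and it has length $q(x)$.

Put $k=\lceil\beta\rceil-1$. A function belongs to $\mathcal H(\beta,L)$ if its partial derivatives of orders $1,\dots,k$ are bounded by $L$ and those of order $k$ are $(\beta-k)$-Hölder with constant $L$. The class $\mathcal P_\beta$ consists of the laws with $q\in\mathcal H(\beta,L)$.

**Kernels and learners.** A *kernel* is a measurable function $H\ge0$ on $\mathcal X\times\mathcal Z$ with $\int H(x,z)\,\nu(dz)=1$ for every $x$. Here $(\mathcal Z,\nu)$ is any $\sigma$-finite measure space. Our upper bounds use two kinds.

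- A *convolution kernel*, as in [6], is $h^{-d}\mathcal K((z-x)/h)$. Here $h\le1$, and $\mathcal K$ is a fixed bounded density supported in the unit ball.
- A *partition kernel* returns the label of the cell containing $x$.

A *learner* maps $\mathcal D^{\rm tr}$ measurably to a score $\widehat S$ and a kernel $H$. It may use an independent seed, which we absorb into $\mathcal D^{\rm tr}$. In the theorems of this section $\widehat S=S$.

The centre $Z$ is drawn with density $H(X_{n+1},\cdot)$. Given $\mathcal D^{\rm tr}$ and $Z=z$, the test covariate has law
$$
\Lambda_z(dx)=w_z(x)\,P_X(dx),\qquad w_z(x)=\frac{H(x,z)}{\int H(u,z)\,P_X(du)} .
$$
In particular, $\mathbb E[\Lambda_Z\mid\mathcal D^{\rm tr}]=P_X$. With $\widehat S_i=\widehat S(X_i,Y_i)$ and $\inf\emptyset=+\infty$, define
$$
G(t)=\sum_{i=1}^n w_z(X_i)\bigl(\mathbf 1\{\widehat S_i\le t\}-(1-\alpha)\bigr),\qquad
\hat t(x)=\inf\{t\in\mathbb R:G(t)\ge(1-\alpha)w_z(x)\}. \tag{1}
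$$
RLCP returns $\widehat{\mathcal C}(x)=\mathcal C^{\widehat S}(x,\hat t(x))$. This is the usual weighted quantile with the test weight placed at $+\infty$. The unknown normalization of $w_z$ cancels in (1). Coverage is at least $1-\alpha$ conditionally on the centre [9, Proposition 1].

We also consider other ways of obtaining this guarantee.

**Definition 1.** Given $\mathcal D^{\rm tr}$, a *centre-valid rule* maps the centre and the calibration sample to a single, possibly randomized, threshold $\hat t$. It must satisfy
$$
\mathbb E'\int P'\{\widehat S(x,Y)\le\hat t\mid X=x\}\,\Lambda'_z(dx)\ge1-\alpha
$$
for every calibration law $P'$ on $\mathcal X\times\mathcal Y$ and every $z$ at which the corresponding law $\Lambda'_z$ is defined. The inner probability is over $Y$ alone, and $P'$ need not satisfy P1.

Such a rule may pool information across centres in any way. One example is *conservative RLCP*, which replaces the test weight $w_z(x)$ in (1) by $\sup_u w_z(u)$.

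**Realized error.** The loss is
$$
\mathcal E=\int\Bigl(\bigl|P\{Y\in\widehat{\mathcal C}(x)\mid X=x\}-(1-\alpha)\bigr|+\bigl||\widehat{\mathcal C}(x)|-|\mathcal C^\star(x)|\bigr|\Bigr)\Lambda_Z(dx),
$$
evaluated at the realized samples and centre. It is at most the supremum of the integrand over the localization neighbourhood. Lower bounds for $\mathcal E$ therefore apply to the uniform local errors of [6].

The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\alpha,\beta,d,B,L,\mathcal K$ unless stated otherwise.

**Definition 2.** A family of learners has *exact rate* $r=r(m,n)$ over a class $\mathcal P$ if the following hold for all $m,n\ge1$.

- (a) Some learner in the family has $\sup_{P\in\mathcal P}\mathbb E\,\mathcal E^2\le Cr^2$, under both RLCP and conservative RLCP.
- (b) Under RLCP, every learner in the family has $\sup_{P\in\mathcal P}\mathbb P(\mathcal E>cr)\ge c$.
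- (c) Under any centre-valid rule, every learner in the family has $\sup_{P\in\mathcal P}\mathbb E\,\mathcal E^2\ge cr^2$.

### 3.2 Main results

The first theorem concerns a single law, so the kernel may be designed with full knowledge of that law.

**Theorem 3 (Oracle kernels).** *Let $P$ be a law for which $q$ is Lipschitz. Over the class $\{P\}$, the learners with $\widehat S=S$ have exact rate $n^{-1/2}$ if $q$ is constant, and $n^{-1/3}$ otherwise. The constants in the lower bounds may depend on $P$.*

**Theorem 4 (Learned kernels).** *For every $\beta>0$, the learners with $\widehat S=S$ have exact rate*
$$
n^{-1/3}+r_m\bigl(1\wedge m^\dagger/n\bigr)^\gamma
$$
*over $\mathcal P_\beta$. Those among them that ignore the training sample have exact rate $n^{-\gamma}$, which a convolution kernel attains.*

For the score $S$, the two terms in the integrand of $\mathcal E$ agree up to a factor $B$. Both theorems therefore hold for coverage and for length separately. The last assertion shows that the rate in [6, Theorems 2 and 3] is optimal among all predetermined kernels, and that it stops improving at $\beta=1$.

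**Proof outline.** Proposition 9 shows that a procedure with error $\varepsilon$ has two properties at most centres. Most of $\Lambda_z$ has density at most $Cn\varepsilon^2$ relative to $P_X$. On most of $\Lambda_z$, one of two fixed thresholds gives the oracle length within $C\varepsilon$. A single threshold must therefore be accurate on a set of $P_X$-measure at least $c/(n\varepsilon^2)$.

The lower bounds come from limiting the size of such a set. For a fixed score it lies in a slab $\{|q-t|\le C\varepsilon\}$, which gives $n\varepsilon^3\gtrsim1$. If $\varepsilon$ is below the training error, the learner cannot follow the slab for long, and the set is small in the other $d-1$ directions as well.

### 3.3 Example: residual score

Let $S=|2y-1|$ and $p(y\mid x)=1+x_1(|2y-1|-1/2)$. Then $S$ is twice the absolute residual about the true mean. Its conditional distribution function is $t-x_1t(1-t)/2$, so $q$ is analytic and strictly increasing in $x_1$. By Theorem 3, no kernel beats $n^{-1/3}$, although the model is completely known. Global calibration of $S-q$ attains $n^{-1/2}$.

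Theorem 3 also holds for a general residual score $|y-\mu(x)|$ with $\mu(x)\in[0,1]$, which need not satisfy A1. Its length function has slope $1$ or $2$ while the length lies in $(0,1)$, and P1 keeps the oracle length away from $0$ and $1$. Small length errors and threshold errors are therefore comparable, which is the only consequence of A1 used in that proof.

## 4 Arbitrary Kernels with a Learned Score

### 4.1 Setting and notation

The learner may now return any measurable score. That score need not be continuous or resemble $S$, and its law may have atoms. The benchmark is still the score oracle, which is the zero sublevel set of the pivotal score $S-q$. Both terms of $\mathcal E$ now matter, because scattered sets can have almost exact coverage without using any data [15].

### 4.2 Main result

**Theorem 5 (Learned scores and kernels).** *For every $\beta>0$, the family of all learners has exact rate*
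$$
n^{-1/2}+r_m\,(1\wedge m/n)^\gamma
$$
*over $\mathcal P_\beta$. The rate is attained by a score $S-\hat q$ and a convolution kernel. The bandwidth is $h=1$ if $n\le m$, and $h\asymp m^{-1/(2\beta+d)}(m/n)^{1/(2\beta_1+d)}$ if $n>m$.*

Localization thus improves the order of the error only when $n\gg m$. For $\beta>1$, the gradient of $q-\hat q$ tends to zero, so the localization bias has a vanishing coefficient. The Hölder constant in [6] concerns the whole conditional score law and need not shrink with training.

For example, take $d=2$, $\beta=4$ and $n=m^2$. Up to logarithms, the learned-score and fixed-score bounds of [6] give $m^{-0.4}$ and $m^{-0.5}$. The best learned kernel gives $m^{-0.575}$, and the best learned score gives $m^{-0.65}$. The pooled-sample rate is $m^{-0.8}$.

Theorem 5 describes a score that is frozen before calibration. If the data can be split afresh, it shows that a balanced split is optimal in order.

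**Proof structure.** Fix two covariates $x,x'$. As the threshold varies, the two set lengths trace a monotone curve in the plane, whatever the score. The training data cannot rule out perturbations that raise $q(x)$ and lower $q(x')$, and these move across any monotone curve. Unless $x$ and $x'$ are close, it is therefore unlikely that one threshold is accurate at both (Lemma 11).

### 4.3 Example: equal-tailed intervals

Let $q_\tau(x)$ be the conditional $\tau$-quantile of $Y$. Equal-tailed conformalized quantile regression (CQR) [17] and the distributional score [5] both target
$$
\mathcal C^\star(x)=[q_{\alpha/2}(x),\,q_{1-\alpha/2}(x)].
$$
Define $\mathcal E$ with this benchmark. Let $\mathcal P^{\rm eq}_\beta$ be the class of laws for which both endpoints lie in $\mathcal H(\beta,L)$.

**Theorem 6 (Calibration cannot remove the training error).** *For every $\beta>0$, the family of all learners has exact rate $n^{-1/2}+r_m$ over $\mathcal P_\beta^{\rm eq}$. Globally calibrated CQR attains it. Moreover, the bound*
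$$
\sup_{P\in\mathcal P_\beta^{\rm eq}}\mathbb P(\mathcal E>c\,r_m)\ge c
$$
*holds for every learner even if the threshold is chosen separately at each $x$ with knowledge of $P$.*

The equal-tailed interval has two unknown endpoints, while calibration adjusts one number. When the response density differs at the endpoints, the threshold that corrects the coverage does not correct the length.

**Scope.** The lower bounds of Theorems 3–5 do not cover kernels fitted on the calibration sample, or the non-randomized method of Guan [8]. We do not identify sharp constants, and the probability in Definition 2(b) is a small constant.

## Appendix A. Calibration with Arbitrary Weights

Throughout, write $F(t\mid x)=P\{\widehat S(x,Y)\le t\mid X=x\}$, $\ell(x,t)=|\mathcal C^{\widehat S}(x,t)|$ and $\ell^\star(x)=|\mathcal C^\star(x)|$. When $\mathcal D^{\rm tr}$ and $z$ are fixed, we drop the index $z$ and put $w_i=w(X_i)$.

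### A.1 Upper bound

**Lemma 7.** *Let $(v_i,T_i)_{i\le n}$ be i.i.d. with $v_i\ge0$, and let*
$$
\Delta=\sup_t\Bigl|\frac1n\sum_i v_i\mathbf 1\{T_i\le t\}-\mathbb E\,v_1\mathbf 1\{T_1\le t\}\Bigr| .
$$
*Then $\mathbb E\Delta^2\le16\,\mathbb Ev_1^2/n$.*

*Proof.* We argue as in [6, Proposition 11]. Symmetrization costs a factor $4$ in the second moment. After sorting the $T_i$, the symmetrized sums are partial sums of a martingale. Doob's $L^2$ inequality costs another factor $4$. ∎

Put $J(H)=\int\sup_xH(x,z)\,\nu(dz)$. For a partition kernel this is the number of nonempty cells. For a convolution kernel it is at most $\|\mathcal K\|_\infty(3/h)^d$, counting the centres outside $\mathcal X$.

**Proposition 8.** *Suppose that every $F(\cdot\mid x)$ is continuous. Let $t^\circ:\mathcal Z\to\mathbb R$ be measurable; it may depend on $P$ and $\mathcal D^{\rm tr}$. For either benchmark, RLCP and conservative RLCP satisfy*
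$$
\mathbb E\,\mathcal E^2\lesssim\mathbb E\bigl|\mathcal C^{\widehat S}(X_{n+1},t^\circ(Z))\,\triangle\,\mathcal C^\star(X_{n+1})\bigr|^2+\frac{\mathbb EJ(H)}n .
$$

*Proof.* Fix $\mathcal D^{\rm tr}$ and $z$. Let $\bar w=\sup w$ and $\Pi=\Lambda\otimes P_{Y\mid X}$, and let $F$ be the distribution function of $\widehat S$ under $\Pi$. Regard prediction bands as subsets of $\mathcal X\times\mathcal Y$. By P1, $\mathcal E\le(1+B)\,\Pi(\widehat{\mathcal C}\triangle\mathcal C^\star)$.

Apply Lemma 7 to $(w_i,\widehat S_i)$. Then $\mathbb E\Delta^2\le16\bar w/n$, and $|G(t)/n-F(t)+1-\alpha|\le2\Delta$ for all $t$. Let $w(x)>0$. We have $G(t)<\bar w$ for $t<\hat t(x)$, and $G(\hat t(x))\ge0$ if $\hat t(x)$ is finite. Since $F$ is continuous,
$$
1-\alpha-2\Delta\le F(\hat t(x))\le1-\alpha+2\Delta+\bar w/n ,
$$
and this also holds when $\hat t(x)=\infty$.

Choose $t_0$ with $F(t_0)=1-\alpha$. As $F(\widehat S)$ is uniform under $\Pi$,
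$$
\Pi(\widehat{\mathcal C}\triangle\{\widehat S\le t_0\})\le1\wedge(4\Delta+\bar w/n)\le4\Delta+\sqrt{\bar w/n}.
$$
The sublevel sets are nested and $\Pi(\mathcal C^\star)=1-\alpha$. Hence
$$
\Pi(\{\widehat S\le t_0\}\triangle\{\widehat S\le t^\circ\})=|F(t^\circ)-(1-\alpha)|\le\Pi(\{\widehat S\le t^\circ\}\triangle\mathcal C^\star).
$$
It follows that $\Pi(\widehat{\mathcal C}\triangle\mathcal C^\star)\le2\Pi(\{\widehat S\le t^\circ\}\triangle\mathcal C^\star)+4\Delta+\sqrt{\bar w/n}$. Square and take expectations, using Jensen's inequality, P1 and $\mathbb E[\sup w_Z\mid\mathcal D^{\rm tr}]\le J(H)$. ∎

### A.2 What an accurate procedure must look like

The next result places no moment condition on the weights and no continuity condition on the score.

**Proposition 9.** *For each $\eta\in(0,1/2]$ there are $A\ge1$ and $c_0\in(0,1/4)$, depending only on $\alpha,B,\eta$, with the following property. Fix $P$, a score, a kernel, a centre and $0<\varepsilon\le c_0$. Suppose that RLCP satisfies $\mathbb P(\mathcal E>\varepsilon)\le c_0$, or that some centre-valid rule satisfies $\mathbb E\,\mathcal E^2\le\varepsilon^2$. Then there are $t_1,t_2\in[-\infty,\infty]$ with*
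$$
\Lambda\Bigl\{x:\ w(x)\le An\varepsilon^2,\ \ \min_{j=1,2}|\ell(x,t_j)-\ell^\star(x)|\le A\varepsilon\Bigr\}\ge1-\eta. \tag{2}
$$

*Proof.* Put $K=A_1n\varepsilon^2$. We choose $A_1$ large, and then $c_0$ small, in terms of $\alpha$ and $\eta$. Steps 1–3 show that
$$
\Lambda(w>K)\le\eta/2. \tag{3}
$$
In Steps 1 and 2 we consider RLCP and suppose that (3) fails.

*Step 1: large weights appear in the sample.* Let $D=2/(1-\alpha)$. By Markov's inequality, $\sum_iw_i\le2n$ with probability at least $1/2$. On this event $G<2n$, so $\widehat{\mathcal C}(x)=\mathcal Y$ whenever $w(x)>Dn$. Then $\mathcal E\ge\alpha\Lambda(w>Dn)$. If $c_0<\alpha\eta/4$, the hypothesis forces $\Lambda(w>Dn)<\eta/4$.

The variable $W=\sum_iw_i\mathbf 1\{K<w_i\le Dn\}$ therefore has mean at least $n\eta/4$. Its variance is at most $Dn\,\mathbb EW$. By the Paley–Zygmund inequality, $W\ge n\eta/8$ with probability at least $c_1=\{4(1+4D/\eta)\}^{-1}$. On that event
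$$
s^2:=\sum_iw_i^2\ge KW\ge A_1\eta\,n^2\varepsilon^2/8 .
$$

*Step 2: the threshold overshoots.* The loss depends on the calibration sample only through the pairs $(X_i,\widehat S_i)$. By the quantile transform, we may assume that $\{\widehat S_i\le t\}=\{V_i\le F(t\mid X_i)\}$. Here the $V_i$ are i.i.d. uniform and independent of the covariates. Put
$$
N=\sum_iw_i\bigl(\mathbf 1\{V_i\le1-\alpha\}-(1-\alpha)\bigr).
$$
Given the covariates, $N$ is centred, has variance $\alpha(1-\alpha)s^2$ and has fourth moment at most $3s^4$. Hölder's inequality bounds its conditional absolute mean below by a constant times $s$. Half of that mean comes from the negative part of $N$. The Paley–Zygmund inequality, applied to the negative part, gives
$$
\mathbb P(N\le-c_2s\mid X_1,\dots,X_n)\ge c_2
$$
for some $c_2=c_2(\alpha)>0$. Thus $N\le-c_2n\varepsilon\sqrt{A_1\eta/8}$ with probability at least $c_1c_2$.

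The function $e(t)=\int(F(t\mid x)-(1-\alpha))_+\Lambda(dx)$ is nondecreasing and right-continuous, with limits $0$ and $\alpha$. Since $2\varepsilon<\alpha$, the point $t_+=\inf\{t:e(t)\ge2\varepsilon\}$ is finite. Put
$$
R=\sum_iw_i\mathbf 1\{1-\alpha<V_i\le F(t_+-\mid X_i)\}.
$$
Then $\mathbb ER=n\,e(t_+-)\le2n\varepsilon$, and $G(t)\le N+R$ for every $t<t_+$.

By Markov's inequality, $R\le4n\varepsilon/(c_1c_2)$ outside an event of probability $c_1c_2/2$. For large $A_1$, it follows that $N+R<0$ with probability at least $c_1c_2/2$. On that event $\hat t(x)\ge t_+$ for every $x$, so $\mathcal E\ge e(t_+)\ge2\varepsilon$. This contradicts the hypothesis once $c_0<c_1c_2/2$.

*Step 3: proof of (3) for centre-valid rules.* Let $V$ be the randomized probability transform of $\widehat S(X,Y)$ given $X$. It is uniform given $X$, and $\{\widehat S\le t\}=\{V\le F(t\mid X)\}$ almost surely. Put $\delta=\sqrt{A_1}\,\varepsilon$, which is at most $1$ for small $c_0$.

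Define $P'$ by keeping $P_X$ and, where $w(x)>K$, replacing the conditional law of $Y$ by
$$
(1-\delta)\,P(\cdot\mid X=x)+\delta\,P(\cdot\mid X=x,\ V>1-\alpha/2).
$$
The second component has density at most $2/\alpha$ relative to the first. Since $P_X(w>K)\le1/K$, we get $\chi^2(P'\|P)\le2\delta^2/(\alpha K)=2/(\alpha n)$. The likelihood ratio of the calibration sample therefore has second moment at most $e^{2/\alpha}$.

Where $w>K$, the new conditional score distribution is $F'=(1-\delta)F+(2\delta/\alpha)(F-1+\alpha/2)_+$. Hence, for all $t$ and $x$,
$$
F'(t\mid x)-(1-\alpha)\le(1+2/\alpha)\,|F(t\mid x)-(1-\alpha)|-\delta(1-\alpha)\mathbf 1\{w(x)>K\}.
$$
Put $t=\hat t$, integrate against $\Lambda$, and take the expectation under $P'$. The law $\Lambda$ is the same for $P$ and $P'$, so the left side is nonnegative by validity. With $\mathcal E$ still defined through $P$, the Cauchy–Schwarz inequality gives
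$$
\delta(1-\alpha)\Lambda(w>K)\le(1+2/\alpha)\,\mathbb E'\mathcal E\le(1+2/\alpha)\,e^{1/\alpha}\varepsilon .
$$
This proves (3) for large $A_1$.

*Step 4: two thresholds suffice.* Let $\mu$ be the restriction of $\Lambda$ to $\{0<w\le K\}$. We claim that some $t_1,t_2$ satisfy
$$
\int\min_j|\ell(x,t_j)-\ell^\star(x)|\,\mu(dx)\le A_2\varepsilon,\qquad A_2=1+B(A_1+16\sqrt{A_1}). \tag{4}
$$
For a centre-valid rule, take $t_1=t_2=\hat t$ in a realization with $\mathcal E\le\varepsilon$.

For RLCP, apply Lemma 7 with $v_i=w_i\mathbf 1\{w_i\le K\}$ and $T_i=\widehat S_i$. Then $\mathbb E\Delta^2\le16A_1\varepsilon^2$. Some realization therefore has both $\mathcal E\le\varepsilon$ and $\Delta\le8\sqrt{A_1}\,\varepsilon$. Fix it.

On $\{0<w\le K\}$, the function $\hat t$ takes finitely many values. Let $t_1$ be the smallest and $t_2$ the largest. If $t_1=t_2$, then (4) is immediate. Otherwise $G(t_1)\ge0$ and $G(t_2-)\le K$. The calibration scores in the open interval $(t_1,t_2)$ thus have total weight at most $K$, and
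$$
\int\{F(t_2-\mid x)-F(t_1\mid x)\}\,\mu(dx)\le K/n+2\Delta .
$$
For $\mu$-almost every $x$, either $\hat t(x)=t_2$, or P1 gives
$$
0\le\ell(x,\hat t(x))-\ell(x,t_1)\le B\{F(t_2-\mid x)-F(t_1\mid x)\}.
$$
Together with $\mathcal E\le\varepsilon$, this proves (4).

Finally, (2) follows from (3), (4) and Markov's inequality, with $A=A_1\vee(2A_2/\eta)$. ∎

**Use in the lower bounds.** For $0<\varepsilon\le c_0$, call a procedure *$(\varepsilon,\eta)$-accurate* on $\mathcal P$ in either of two cases:

- it uses RLCP and $\sup_{P\in\mathcal P}\mathbb P(\mathcal E>\varepsilon)\le\eta c_0$;
- it uses a centre-valid rule and $\sup_{P\in\mathcal P}\mathbb E\,\mathcal E^2\le\eta\varepsilon^2$.

For such a procedure, Markov's inequality and Proposition 9 show that
$$
\text{for each }P\in\mathcal P,\ \text{(2) holds with probability at least }1-\eta\text{ over }(\mathcal D^{\rm tr},Z). \tag{5}
$$
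To prove (b) and (c) of Definition 2 for a bounded rate $r$, it suffices to show that accuracy forces $\varepsilon\gtrsim r$ for one fixed $\eta$. For a sum of two rates, we treat each term separately.

Since $\Lambda(w\le An\varepsilon^2)\le An\varepsilon^2$, property (2) always gives
$$
\varepsilon\gtrsim n^{-1/2}. \tag{6}
$$

## Appendix B. What the Training Fold Can Learn

Put $b=1/\lceil m^{1/(2\beta+d)}\rceil$. Then $b^\beta\asymp r_m$, $mb^{2\beta+d}\asymp1$ and $mb^{2\beta+d}\le1$. Partition $\mathcal X$ into grid cubes $Q$ of side $b$. Let $x_Q$ be the lower corner of $Q$, and put $\xi_Q(x)=(x-x_Q)/b$.

### B.1 An estimator with small increments of error

**Lemma 10.** *Let $T=T(X,Y)\in[0,1]$ have conditional densities in $[1/B,B]$ on $[0,1]$. Fix $\tau\in(0,1)$, and suppose that the conditional $\tau$-quantile $q$ of $T$ lies in $\mathcal H(\beta,L)$. There is an estimator $\hat q$ based on $\mathcal D^{\rm tr}$ such that, with $\theta=q-\hat q$ and*
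$$
M(x)=|\theta(x)|+\sup_{x'\in\mathcal X,\ 0<\|x-x'\|\le b}\frac{|\theta(x)-\theta(x')|}{(\|x-x'\|/b)^{\beta_1}},
$$
*we have $\sup_x\mathbb EM(x)^2\lesssim r_m^2$. The constant may depend on $\tau$.*

*Proof. Step 1: one cube.* Let $\phi(x)$ be the vector of monomials of degree at most $k$ in $\xi_Q(x)$. Put
$$
\Psi(a)=\mathbb E\bigl[\mathbf 1_Q(X)\,\phi(X)\,(\mathbf 1\{T\le a\cdot\phi(X)\}-\tau)\bigr],
$$
and let $\widehat\Psi$ be its empirical version. Choose a rational vector $a_0$ within $b^\beta$ of the coefficients, in the basis $\phi$, of the Taylor polynomial of $q$ at $x_Q$. Then $|q-a_0\cdot\phi|\lesssim b^\beta$ on $Q$, and $|a_0|\le R$ for a constant $R$.

Let $\hat a$ minimize $|\widehat\Psi|$ over rational vectors of norm at most $R$. The minimum is attained because $\widehat\Psi$ takes finitely many values. Ties are broken by a fixed enumeration.

We use the following consequence of [21, Theorems 2.6.7 and 2.14.1]. For a fixed function $g$ and a countable class of sets $D$ of VC dimension $v$, the empirical measure $\mathbb P_m$ satisfies $\mathbb E\sup_D|(\mathbb P_m-P)(g\mathbf 1_D)|^2\le C_vPg^2/m$. The sets $\{T\le a\cdot\phi\}$ have bounded VC dimension. Hence $U=\sup_a|\widehat\Psi(a)-\Psi(a)|$, with the supremum over rational $a$, satisfies $\mathbb EU^2\lesssim b^d/m$. By minimality,
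$$
|\Psi(\hat a)|\le|\Psi(a_0)|+2U\lesssim b^{\beta+d}+U .
$$

For $t$ in a fixed bounded interval, $P\{T\le t\mid X=x\}-\tau$ equals $t-q(x)$ times a factor in $[c,B]$. Using P1 and the equivalence of norms on polynomials of degree at most $k$, we obtain
$$
(\hat a-a_0)\cdot\Psi(\hat a)\ge cb^d|\hat a-a_0|^2-Cb^{\beta+d}|\hat a-a_0| .
$$
Thus $|\hat a-a_0|\lesssim b^\beta+b^{-d}U$. The variable $M_Q=b^\beta+|\hat a-a_0|$ satisfies $\mathbb EM_Q^2\lesssim r_m^2$.

Write $\hat q_Q=\hat a\cdot\phi$. Consider the points of $\mathcal X$ within $3b$ of $Q$. By Taylor's theorem, $q-\hat q_Q$ is bounded there by $CM_Q$, and its increments are bounded by $CM_Q(\|x-x'\|/b)^{\beta_1}$.

*Step 2: gluing.* For each grid vertex $v$, choose a cube $Q(v)$ having $v$ as a vertex, and put $\lambda_v(x)=\prod_j(1-|x_j-v_j|/b)_+$. These functions sum to one on $\mathcal X$ and are $(d/b)$-Lipschitz. Define $\hat q=\sum_v\lambda_v\hat q_{Q(v)}$, so that $\theta=\sum_v\lambda_v(q-\hat q_{Q(v)})$. Step 1 gives
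$$
M(x)\lesssim\sum_{v:\,\|v-x\|\le2b}M_{Q(v)},
$$
and this sum has at most $5^d$ terms. ∎

### B.2 A prior and a two-point inequality

Fix a smooth function $\psi$, compactly supported in $(0,1)$ and equal to $1$ near $1-\alpha$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$, compactly supported in $(0,1)^d$ and equal to $1$ on a cube of volume $255/256$. The preimage of that cube under $\xi_Q$ is the *core* of $Q$.

For $a=(a_Q)_Q$ with $a_Q\in[-1,1]^{d+1}$, put
$$
u_a(x)=\sigma x_1+\sigma'b^\beta\sum_Q\chi(\xi_Q(x))\Bigl(a_{Q,0}+\sum_{j=1}^da_{Q,j}\,\xi_{Q,j}(x)\Bigr).
$$
Let $P_a$ have uniform design and conditional density $1-u_a(x)\psi'(S(x,y))$. By A1, the conditional distribution function of $S$ is $t-u_a(x)\psi(t)$.

Choose the constant $\sigma>0$ small, and then $\sigma'>0$ small. The bumps have disjoint supports, so for every $a$ and $m$:

- $P_a\in\mathcal P_\beta$, with oracle length $q_a=1-\alpha+u_a$;
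- if $\beta\ge1$, then $\partial_1q_a\ge\sigma/2$.

These laws also satisfy the density and Hölder assumptions of [6], with exponent $\beta_1$.

Draw the $a_Q$ independently from the uniform law $\pi$ on $[-1,1]^{d+1}$. Draw $\mathcal D^{\rm tr}$ from $P_a$, and run any learner. Draw $X$ uniformly, then $Z$ from $H(X,\cdot)$, and then $X'$ from $\Lambda_Z$. We use three facts about this construction.

1. Given $(a,\mathcal D^{\rm tr},Z)$, the points $X$ and $X'$ are independent with law $\Lambda_Z$.
2. Each of $X$ and $X'$ is uniform and independent of $\mathcal D^{\rm tr}$.
3. Given $\mathcal D^{\rm tr}$, the triple $(Z,X,X')$ is independent of $a$.

The best accuracy of a common threshold at two points is
$$
\rho_a(x,x')=\inf_t\ \max\bigl\{|\ell(x,t)-q_a(x)|,\ |\ell(x',t)-q_a(x')|\bigr\}.
$$
It is measurable, because the infimum may be restricted to rational $t$.

**Lemma 11.** *For every learner, every $0<h\le b$ and every $\delta>0$,*
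$$
\mathbb P\bigl\{\rho_a(X,X')\le\delta,\ \|X-X'\|>h\bigr\}\le\frac1{128}+C\Bigl(\frac{\delta}{b^{\beta-1}h}\Bigr)^{1/2}.
$$

*Proof. Step 1: a bound under the prior.* Fix a score. Fix $x,x'$ in the cores of $Q,Q'$, with $\|x-x'\|>h$. We choose a direction $v$ in parameter space, writing $e_{Q,j}$ for the coordinate vectors.

If $Q\ne Q'$, take $v=e_{Q,0}-e_{Q',0}$. If $Q=Q'$, choose $j$ with $|x_j-x'_j|>h$. By symmetry assume $x_j>x'_j$, and take
$$
v=e_{Q,j}-\tfrac12\{\xi_{Q,j}(x)+\xi_{Q,j}(x')\}\,e_{Q,0}.
$$
In both cases $v$ has Euclidean norm in $[1,\sqrt2]$. Along $v$, the value $q_a(x)$ increases and $q_a(x')$ decreases, each at speed at least $s_0=\sigma'b^{\beta-1}h/2$.

Suppose that $\rho_a(x,x')\le\delta$ and $\rho_{a+sv}(x,x')\le\delta$, with $s\,s_0>2\delta$. Nearly optimal thresholds $t$ and $t'$ for these two parameters then satisfy
$$
\ell(x,t')>\ell(x,t),\qquad \ell(x',t')<\ell(x',t).
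$$
This is impossible, because both lengths are nondecreasing in the threshold.

Every line parallel to $v$ therefore meets $\{a:\rho_a(x,x')\le\delta\}$ in a set of diameter at most $2\sqrt2\,\delta/s_0$. This event depends on at most $2(d+1)$ coordinates. By Fubini's theorem, its prior probability is at most $\kappa:=C\delta/(b^{\beta-1}h)$.

*Step 2: the posterior.* The likelihood ratio of the training sample with respect to $P_0$ factorizes as $\prod_Q\mathsf L_Q(a_Q)$. The factor $\mathsf L_Q$ involves only the observations with covariate in $Q$. The posterior is therefore a product measure. Its factors have $\pi$-densities $\mathsf L_Q/\bar{\mathsf L}_Q$, where $\bar{\mathsf L}_Q=\int\mathsf L_Q\,d\pi$. Put
$$
\Xi_Q=\int(\mathsf L_Q/\bar{\mathsf L}_Q)^2\,d\pi\ \ge1 .
$$
Under $P_0$ and given the covariates, the $\bar{\mathsf L}_Q$ are independent with mean one. Hence, by Jensen's inequality,
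$$
\mathbb E\,\Xi_Q=\mathbb E_0[\Xi_Q\bar{\mathsf L}_Q]\le\iint\mathbb E_0\frac{\mathsf L_Q(a_Q)^2}{\mathsf L_Q(a'_Q)}\,\pi(da_Q)\,\pi(da'_Q).
$$
The integrand equals $\{1+\chi^2(P_a\|P_{a'})\}^m$, where $a$ and $a'$ vanish off $Q$. This is at most $(1+Cb^{2\beta+d})^m$. Thus $\mathbb E\,\Xi_Q\le C$.

*Step 3: conclusion.* Condition on $(\mathcal D^{\rm tr},X,X')$, with $X,X'$ in the cores of $Q,Q'$ and $\|X-X'\|>h$. The score is then fixed, and by fact 3 the parameter $a$ has its posterior law. By Step 1 and the Cauchy–Schwarz inequality, the conditional probability of $\{\rho_a(X,X')\le\delta\}$ is at most
$$
(\Xi_Q\Xi_{Q'}\kappa)^{1/2}\le\tfrac12(\Xi_Q+\Xi_{Q'})\,\kappa^{1/2}.
$$
This includes the case $Q=Q'$, because $\Xi_Q\ge1$. By fact 2 and Step 2, the right side has expectation at most $C\kappa^{1/2}$. Finally, the probability that $X$ or $X'$ misses the cores is at most $1/128$. ∎

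### B.3 The training lower bounds

**Proposition 12.** *If a procedure is $(\varepsilon,1/2)$-accurate on $\mathcal P_\beta$, then*
$$
\varepsilon\gtrsim r_m(1\wedge m/n)^\gamma. \tag{7}
$$
*If in addition $\widehat S=S$, then*
$$
\varepsilon\gtrsim r_m(1\wedge m^\dagger/n)^\gamma. \tag{8}
$$

*Proof. Step 1: accurate pairs must be close.* By (5), property (2) holds with probability at least $1/2$ over $(a,\mathcal D^{\rm tr},Z)$. One of its two thresholds then accounts for a set of $\Lambda_Z$-measure at least $1/4$. By fact 1, the event
$$
\Omega=\{\rho_a(X,X')\le A\varepsilon,\ \ w_Z(X')\le An\varepsilon^2\}
$$
has probability at least $1/32$.

Put $h=C_1\varepsilon b^{1-\beta}$. Choose the constant $C_1$ so large that the bound of Lemma 11, with $\delta=A\varepsilon$, is at most $1/64$. If $h>b$, then $\varepsilon\gtrsim r_m$ and both claims hold. Otherwise Lemma 11 gives
$$
\mathbb P\bigl(\Omega\cap\{\|X-X'\|\le h\}\bigr)\ge1/64. \tag{9}
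$$

*Step 2: an arbitrary score.* Given $(a,\mathcal D^{\rm tr},Z,X)$, the point $X'$ has Lebesgue density $w_Z$. The probability in (9) is therefore at most $An\varepsilon^2(2h)^d$. Hence
$$
\varepsilon^{d+2}\gtrsim\frac{b^{d(\beta-1)}}n\asymp r_m^{d+2}\,\frac mn .
$$
We have shown that $\varepsilon\gtrsim r_m(1\wedge m/n)^{1/(d+2)}$ for every $\beta$. This is (7) if $\beta\ge1$ or $m\ge n$.

If $\beta<1$ and $m<n$, regard the learner as receiving $n$ training points and ignoring $n-m$ of them. The bound just proved gives $\varepsilon\gtrsim r_n=r_m(m/n)^\gamma$.

*Step 3: the fixed score.* For $\beta\le1$ we have $m^\dagger=m$, and (8) is (7). Let $\beta>1$ and $\widehat S=S$. By A1, $\ell(x,t)$ does not depend on $x$, so $|q_a(X)-q_a(X')|\le2A\varepsilon$ on $\Omega$.

Since $\partial_1q_a\ge\sigma/2$, the event in (9) confines $X'$ to a set of volume at most $(2h)^{d-1}\cdot8A\varepsilon/\sigma$. Therefore $n\varepsilon^3h^{d-1}\gtrsim1$, that is,
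$$
\varepsilon^{d+2}\gtrsim\frac{b^{(d-1)(\beta-1)}}n\asymp r_m^{d+2}\,\frac{m^\dagger}n .\qquad∎
$$

## Appendix C. Proofs for a Fixed Score

For $\widehat S=S$, the symmetric difference in Proposition 8 has measure at most $|t^\circ(Z)-q(X_{n+1})|$.

### C.1 Proof of Theorem 3

If $q$ is constant, apply Proposition 8 with a single cell and $t^\circ=q$. The lower bound is (6). Assume from now on that $q$ is not constant.

*Upper bound.* Partition $\mathcal X$ according to $z=\lfloor n^{1/3}q(x)\rfloor$, and take $t^\circ(z)=zn^{-1/3}$. There are at most $n^{1/3}+1$ cells, so Proposition 8 gives $\mathbb E\,\mathcal E^2\lesssim n^{-2/3}$.

*Lower bound.* We first show that the law of $q(X)$ is not singular. Suppose that it is carried by a Lebesgue-null set $N$. By Fubini's theorem, on almost every axis-parallel segment across $\mathcal X$ we have $q\in N$ almost everywhere. A Lipschitz function of one variable maps null sets to null sets. The image of such a segment is thus a null interval, that is, a point. By continuity, $q$ is constant on every axis-parallel segment, and hence on $\mathcal X$. This is a contradiction.

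It follows that there are a Borel set $I$ and $M<\infty$ such that $\lambda=P\{q(X)\in I\}>0$ and the law of $q(X)$, restricted to $I$, has density at most $M$. Take $\eta=\lambda/4$, and consider an $(\varepsilon,\eta)$-accurate procedure.

On the set in (2), $w_Z\le An\varepsilon^2$ and $q$ lies in a union of two intervals of length $2A\varepsilon$. Whenever (2) holds, we therefore have
$$
\Lambda_Z(q\in I)\le\eta+4MA^2n\varepsilon^3 .
$$
Take expectations, using (5) and $\mathbb E\Lambda_Z=P_X$. This gives $\lambda\le2\eta+4MA^2n\varepsilon^3$, so $\varepsilon\ge c(P)\,n^{-1/3}$. ∎

### C.2 Proof of Theorem 4

*Lower bounds.* The term $n^{-1/3}$ follows from Theorem 3 applied to $P_0$, whose oracle length is $1-\alpha+\sigma x_1$. The other term is (8). For learners that ignore the training sample, take $m=1$ in (8).

*Predetermined kernels.* Use a convolution kernel with $h=n^{-1/(2\beta_1+d)}$. Let $\bar z$ be the coordinatewise projection of $z$ onto $\mathcal X$, and take $t^\circ(z)=q(\bar z)$. Proposition 8 gives
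$$
\mathbb E\,\mathcal E^2\lesssim h^{2\beta_1}+(nh^d)^{-1}\asymp n^{-2\gamma}.
$$
This also settles the case of learned kernels with $\beta\le1$ and $n>m$.

*The case $n\le m^\dagger$.* Apply Lemma 10 with $T=S$ and $\tau=1-\alpha$, and clip $\hat q$ to $[0,1]$. Partition according to $z=\lfloor n^{1/3}\hat q(x)\rfloor$, and take $t^\circ(z)=zn^{-1/3}$. Proposition 8 gives $\mathbb E\,\mathcal E^2\lesssim r_m^2+n^{-2/3}$.

*The case $\beta>1$ and $n>m^\dagger$.* Use the unclipped estimator, and put $g=b^{\beta-1}\le1$. Choose $h\le b$ with $1/h$ an integer and $h\asymp b(m^\dagger/n)^{1/(d+2)}$. Divide $\mathcal X$ into cubes of side $h$. Split each cube according to the value of $j=\lfloor\hat q(x)/(gh)\rfloor$.

On the cell with label $j$ in the cube centred at $x_0$, take $t^\circ=jgh+\theta(x_0)$. There,
$$
|q(x)-t^\circ|\le gh+M(x_0)h/b ,
$$
and the right side has second moment of order at most $(gh)^2$.

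On the same cube, $\hat q=q-\theta$ oscillates by at most $Ch(1+M(x_0)/b)$. The cube therefore contains at most $C/g$ nonempty cells in expectation. Proposition 8 gives
$$
\mathbb E\,\mathcal E^2\lesssim(gh)^2+\frac1{ngh^d}\asymp r_m^2\Bigl(\frac{m^\dagger}n\Bigr)^{2/(d+2)},
$$
where we used $m^\dagger\asymp m/g$. ∎

## Appendix D. Proofs for a Learned Score

### D.1 Proof of Theorem 5

The lower bound follows from (6) and (7).

For the upper bound, take $\widehat S=S-\hat q$, with $\hat q$ from Lemma 10. By A1, $|\mathcal C^{\widehat S}(x,t)\triangle\mathcal C^\star(x)|\le|t-\theta(x)|$.

If $n\le m$, take $h=1$ and $t^\circ=0$. Proposition 8 gives $\mathbb E\,\mathcal E^2\lesssim r_m^2+1/n$.

If $n>m$, take $h=b(m/n)^{1/(2\beta_1+d)}\le b$ and $t^\circ(z)=\theta(\bar z)$. Since $\|X_{n+1}-\bar Z\|\le h$, we have $|t^\circ(Z)-\theta(X_{n+1})|\le M(X_{n+1})(h/b)^{\beta_1}$. Proposition 8 gives
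$$
\mathbb E\,\mathcal E^2\lesssim r_m^2(h/b)^{2\beta_1}+\frac1{nh^d}\asymp r_m^2(m/n)^{2\gamma}.\qquad∎
$$

### D.2 Proof of Theorem 6

We first construct a family of response densities that no nested family of sets can follow. For $f_-\in(\alpha\vee\frac34,1)$, put
$$
y_1=\frac\alpha{2f_-},\qquad I=[y_1,1-y_1],\qquad f_+=\frac{1-\alpha}{|I|}>1 .
$$
Fix $f_-$ so close to $1$ that $f_+\le3/2$. Let $f$ be the density equal to $f_+$ on $I$ and to $f_-$ elsewhere. Define
$$
\varphi=\frac2{y_1}\bigl(\mathbf 1_{[1-y_1/2,\,1]}-\mathbf 1_{[0,\,y_1/2]}\bigr),\qquad f_u=f+u\varphi .
$$
The perturbation moves mass $u$ from the lower tail to the upper tail. For small $u\ge0$, the density $f_u$ takes values in $[1/2,2]$, and its equal-tailed interval is
$$
[\,y_1+u/f_+,\ \ 1-y_1+u/f_-\,]. \tag{10}
$$
This interval has length $|I|+\varsigma u$, where $\varsigma=1/f_--1/f_+>0$. The error of a set $D$ under $f_u$ is
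$$
e_u(D)=\Bigl|\int_Df_u-(1-\alpha)\Bigr|+\bigl||D|-|I|-\varsigma u\bigr| .
$$

**Lemma 13.** *There is $u_0=u_0(\alpha)>0$ with the following property. If $0<u\le u_0$ and one of the measurable sets $D,D'\subseteq\mathcal Y$ contains the other, then $e_0(D)+e_u(D')\ge\varsigma u/8$.*

*Proof.* Suppose that $e=e_0(D)+e_u(D')<\varsigma u/8$. Then $\varsigma u/2\le|D'|-|D|\le2\varsigma u$, so $D\subset D'$. Since $f_+|I|=1-\alpha$,
$$
(f_+-f_-)\,|D\setminus I|=f_+(|D|-|I|)-\Bigl(\int_Df-(1-\alpha)\Bigr)\le2e .
$$
Hence $|D'\setminus I|\le Cu$. The function $\varphi$ vanishes on $I$, so
$$
\int_{D'}f_u-\int_Df\ \ge\ f_-|D'\setminus D|-u\|\varphi\|_\infty|D'\setminus I|\ \ge\ \tfrac38\varsigma u-Cu^2 .
$$
The left side is at most $e<\varsigma u/8$. This is a contradiction if $u_0$ is small. ∎

*Upper bound.* Apply Lemma 10 with $T=Y$ at the levels $\alpha/2$ and $1-\alpha/2$. Use a single cell and the CQR score
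$$
\widehat S(x,y)=\max\{\hat q_{\alpha/2}(x)-y,\ y-\hat q_{1-\alpha/2}(x)\}.
$$
With $t^\circ=0$, the symmetric difference in Proposition 8 is at most the sum of the two endpoint errors. Thus $\mathbb E\,\mathcal E^2\lesssim r_m^2+1/n$.

*Lower bound.* The term $n^{-1/2}$ is (6). It remains to prove the last assertion of the theorem, which also gives the term $r_m$ in parts (b) and (c) of Definition 2.

Let the $\omega_Q$ be independent and uniform on $\{0,1\}$. Put $u_\star=\sigma''b^\beta$ and
$$
u_\omega(x)=u_\star\sum_Q\omega_Q\,\chi(\xi_Q(x)).
$$
Let $P_\omega$ have uniform design and conditional density $f_{u_\omega(x)}$. If the constant $\sigma''>0$ is small, then $u_\star\le u_0$, and (10) shows that $P_\omega\in\mathcal P_\beta^{\rm eq}$.

Fix $x$ in the core of a cube $Q$. For $j\in\{0,1\}$, put
$$
g_j(x)=\inf_t\ e_{ju_\star}\bigl(\mathcal C^{\widehat S}(x,t)\bigr).
$$
These are functions of $\mathcal D^{\rm tr}$ alone. Under $P_\omega$, every choice of threshold has error at least $g_{\omega_Q}(x)$ at $x$. The sublevel sets of $\widehat S(x,\cdot)$ are nested, so Lemma 13 gives $g_0(x)\vee g_1(x)\ge\delta:=\varsigma u_\star/16$.

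Let $\omega$ and $\omega'$ differ only at $Q$, with $\omega_Q=0$. The Kullback–Leibler divergence between the two laws of $\mathcal D^{\rm tr}$ is at most $Cmb^{2\beta+d}\le C$. Two laws with divergence $\mathrm{KL}$ satisfy $\int\min(dP,dP')\ge e^{-\mathrm{KL}}/2$ [20, Lemma 2.6]. Hence
$$
\mathbb P_\omega\{g_0(x)\ge\delta\}+\mathbb P_{\omega'}\{g_1(x)\ge\delta\}\ge c .
$$

Let $\mathcal B$ be the random set of core points $x$ with $g_{\omega_Q}(x)\ge\delta$, where $Q$ is the cube containing $x$. Averaging the last display over $\omega$ and $x$ gives
$$
\mathbb E\,\Lambda_Z(\mathcal B)=\mathbb E\,P_X(\mathcal B)\ge c_3
$$
for a constant $c_3>0$. Therefore $\Lambda_Z(\mathcal B)\ge c_3/2$ with probability at least $c_3/2$. On that event $\mathcal E\ge\delta c_3/2\asymp r_m$, however the thresholds are chosen. This probability is an average over $\omega$, so the same bound holds for at least one $P_\omega$. ∎
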